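# Spatial adaptation in heteroscedastic regression: one estimator for all linear functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local parametric fit estimates a vector $\theta\in\mathbb R^p$, whereas the theory of pointwise adaptation treats one linear functional $a^\top\theta$ at a time. Suppose that, over $K$ nested windows, every functional can be estimated by an adaptive procedure of its own with risks $\rho_1(a)\ge\dots\ge\rho_K(a)$, where the $\rho_k$ are norms. We show that a single estimator of $\theta$ delivers all these risks up to the leading factor $\min(p,K-1)$, and that this factor is exact. The design and the variances are arbitrary. The estimator comes from Helly's theorem and does not select a bandwidth. With a constant independent of $K$, the result extends to all nested symmetric convex classes, and it fails without symmetry. As a consequence, the attainable mean squared error matrices are characterized, up to constants, by a Cramér–Rao type inequality involving the logarithmic mean of matrices.

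## 1. Introduction

Let the data follow the regression model
$$Y_i=f(X_i)+\sigma_{0,i}\,\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
with a fixed design and independent standard normal errors. Near a point $x$ one approximates $f(X_i)$ by $\Psi_i^\top\theta$, where the vectors $\Psi_i\in\mathbb R^p$ are known. For the polynomial basis, $\theta$ consists of $f(x)$ and the first $p-1$ derivatives at $x$. Fitting on $K$ growing windows gives estimators $\tilde\theta_1,\dots,\tilde\theta_K$ with information matrices $B_1\preceq\dots\preceq B_K$.

Serdyukova [15] selects one of these estimators by Lepski's method. If the $B_k$ grow geometrically and the model is adequate on the $k$th window, her oracle inequality bounds the error in the norm $|B_k^{1/2}\cdot|$ essentially by $\sqrt{\mathfrak z_k}$, where $\mathfrak z_k$ is a logarithmic critical value. Thus $B_k^{-1}$ is replaced by $\mathfrak z_kB_k^{-1}$, and all components of $\theta$ pay the same price for adaptation.

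Under heteroscedastic noise, however, a larger window may be very informative about one functional $a^\top\theta$ and nearly useless for another. Estimated on its own, each functional pays only the logarithm of its own variance ratio. This raises two questions.

*Which matrices can stand in place of $\mathfrak z_kB_k^{-1}$? Can one estimator of the vector do what separate estimators of all its linear functionals can do?*

To state them precisely, fix $r\ge1$, classes $\mathcal F_1\supset\dots\supset\mathcal F_K$ with $K\ge2$, and a linear map $f\mapsto\theta(f)\in\mathbb R^p$. Put
$$\mathcal R_k(\hat\theta,a)=\sup_{f\in\mathcal F_k}\big(\mathbb E_f|a^\top(\hat\theta-\theta(f))|^r\big)^{1/r}.$$
This risk is a seminorm in $a$ and decreases in $k$. We therefore call a chain of norms $\rho_1\ge\dots\ge\rho_K$ on $\mathbb R^p$ a *profile*.

- A profile is *separately attainable* if for every $a$ some real estimator $T_a$ of $a^\top\theta(f)$ has $L^r$-risk at most $\rho_k(a)$ on $\mathcal F_k$ for all $k$.
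- It is *jointly attainable* if one can take $T_a=a^\top\hat\theta$ with a single $\hat\theta$.

For the local parametric models of [15], passing from separate to joint attainability costs exactly the leading factor
$$\nu=\min(p,K-1)$$
(Theorem 3.3). For arbitrary nested symmetric convex classes the cost is bounded in terms of $p$ and $r$ (Theorem 3.4). Without symmetry it is unbounded, already for $p=2$ and $K=3$ (Proposition 3.5). In the local parametric case, mean squared error matrices $R_1\succeq\dots\succeq R_K$ are attainable, up to constants, if and only if
$$B_k\succeq\int_0^1\big(uR_k+(1-u)R_K\big)^{-1}du\qquad\text{for all }k$$
(Corollary 3.6).

For one functional, the logarithmic price was found by Lepski [13]. It was studied in general by Brown and Low [3], Efromovich and Low [6], and Cai and Low [4], who treat nested convex classes. We claim nothing new for $p=1$. Calibration by propagation conditions comes from [11, 16] and was extended to unknown heteroscedastic noise in [17]. These procedures select one estimator from a family, which can lose an unbounded factor in our problem (Remark 3.3).

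Asking one estimator to serve many functionals goes back to the plug-in property of Bickel and Ritov [1]. Blanchard, Mathé and Mücke [2] adapt simultaneously in the norms generated by powers of one operator. Matsuda [14] adapts to a general quadratic loss in a global sequence model. Jing et al. [9] combine sources with unequal covariances under one prescribed quadratic loss. In the present problem the norms differ from class to class and need not have common principal axes. To our knowledge it has not been treated before.

## 2. Estimation procedure

### 2.1. Local parametric estimation

Let $\sigma_i^2>0$ be the working variances and $w_{k,i}$ the localizing weights. Define
$$B_k=\sum_i\Psi_i\Psi_i^\top\frac{w_{k,i}}{\sigma_i^2},\qquad \tilde\theta_k=B_k^{-1}\sum_i\Psi_iY_i\frac{w_{k,i}}{\sigma_i^2},\qquad \theta_k^*=\mathbb E\tilde\theta_k,\qquad \xi_k=\tilde\theta_k-\theta_k^*,$$
and $s_k(a)=(a^\top B_k^{-1}a)^{1/2}$. We assume the following.

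**(A1)** $B_1\succ0$.

**(A2)** $0\le w_{1,i}\le\dots\le w_{K,i}\le1$ for all $i$.

**(A3)** $\sigma_{0,i}\le\sigma_i$ for all $i$.

Then $\operatorname{Var}(a^\top\xi_k)\le s_k(a)^2$. No growth condition is imposed on the $B_k$. If only a bound $\sigma_{0,i}^2\le(1+\delta)\sigma_i^2$ is known, multiplying the working variances by $1+\delta$ gives (A3) and leaves the $\tilde\theta_k$ unchanged.

Throughout, $\eta\in(0,1]$ is a parameter and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes constants depending only on $p$, $r$ and, where it is present, $\eta$.

### 2.2. Adaptation without selection

We replace critical values by *critical norms* $z_1\ge\dots\ge z_K$, together with one more norm $d$. Let $Z_1\supset\dots\supset Z_K$ and $D$ be the symmetric convex bodies with these support functions. Thus $Z_k=\{v:\ a^\top v\le z_k(a)\text{ for all }a\}$.

**Definition 2.1 (Propagation conditions).** The norms satisfy (PC) if
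$$\sqrt{2r\log t}\;s_k(a)\le z_k(a)+t\,d(a)\qquad\text{for all }a\in\mathbb R^p,\ t\ge1,\ k\le K.$$

Measure the disagreement among the first $k$ estimators by
$$\zeta_k=\min\{t\ge0:\ \tilde\theta_l-\tilde\theta_m\in(1+5\eta)Z_l+tD\ \text{ for all }l<m\le k\}.$$
The adaptive estimator $\hat\theta$ is the point of smallest Euclidean norm in
$$\bigcap_{k=1}^K\Big(\tilde\theta_k+\nu\big((1+5\eta)Z_k+\zeta_kD\big)\Big). \tag{2.1}$$
Both steps are convex programs. Since $\zeta_k$ increases with $k$, the next lemma shows that the set (2.1) is never empty.

**Lemma 2.2.** *Let $Z_1\supset\dots\supset Z_K$ and $D_1\subset\dots\subset D_K$ be nonempty symmetric convex sets in $\mathbb R^p$. If $y_l-y_m\in Z_l+D_m$ for all $l<m$, then the sets $y_k+\nu(Z_k+D_k)$ have a common point.*

*Proof.* By Helly's theorem, finitely many convex sets in $\mathbb R^p$ meet if every $p+1$ of them do. So it suffices to treat $\nu+1$ indices $k_0<\dots<k_\nu$. Write $y_{k_{i-1}}-y_{k_i}=u_i+v_i$ with $u_i\in Z_{k_{i-1}}$ and $v_i\in D_{k_i}$. Put $y=y_{k_\nu}+v_1+\dots+v_\nu$. Then for every $j$,
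$$y-y_{k_j}=\sum_{i\le j}v_i-\sum_{i>j}u_i\in jD_{k_j}+(\nu-j)Z_{k_j}.\qquad\square$$

**Remark 2.1.** *Scalar thresholds.* Let $\Lambda_k$ be the largest eigenvalue of $B_k^{-1}B_K$. Then (PC) holds with $z_k=\sqrt{r\log(e\Lambda_k)}\,s_k$ and $d=\sqrt r\,s_K$. For this choice, $\tilde\theta_l-\tilde\theta_m\in Z_l$ is the fitted local likelihood test of [11, 15] with critical value $r\log(e\Lambda_l)$.

**Remark 2.2.** *Origin of the rule.* Intersecting confidence sets is the idea of [8], and the excess over a threshold is used in [7]. Here a failed test does not stop the procedure. It enlarges the later sets by the amount of the excess, and all sets remain in force. A small false alarm in one direction therefore does not discard the information that large windows carry about other directions.

## 3. Theoretical study

### 3.1. The propagation property and the oracle result

Condition (PC) concerns one direction and one window at a time. Nevertheless it controls all of them together, with no payment for their number.

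**Proposition 3.1 (Propagation property).** *Assume (A1)–(A3) and (PC), and let*
$$\zeta^0=\min\{t\ge0:\ \xi_l-\xi_m\in(1+4\eta)Z_l+tD\ \text{ for all }l<m\le K\}.$$
*Then $\|\zeta^0\|_{L^r}\le C$.*

The proof is given in Section 4.2. Define the modeling bias by
$$\beta(k)=\min\{t\ge0:\ \theta_l^*-\theta_m^*\in\eta Z_l+tD\ \text{ for all }l<m\le k\}.$$

**Theorem 3.2.** *Assume (A1)–(A3) and (PC). For every $f$, every $k\le K$ and every $a\in\mathbb R^p$,*
$$\|a^\top(\hat\theta-\theta_k^*)\|_{L^r}\le\nu(1+6\eta)\,z_k(a)+\nu\big(C+\beta(k)\big)\,d(a).$$

*Proof.* We have $\zeta_k\le\zeta^0+\beta(k)$. By (2.1),
$$|a^\top(\hat\theta-\tilde\theta_k)|\le\nu(1+5\eta)z_k(a)+\nu\big(\zeta^0+\beta(k)\big)d(a).$$
Let $c_r=\|\varepsilon_1\|_{L^r}$. Condition (PC) with $\sqrt{2r\log t}=c_r/\eta$ gives
$$\|a^\top\xi_k\|_{L^r}\le c_rs_k(a)\le\eta z_k(a)+Cd(a).$$
Add the two bounds and apply Proposition 3.1. $\square$

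**Remark 3.1.** *Small modeling bias.* The condition $\Delta(k)\le\Delta$ of [15] implies $|B_l^{1/2}(\theta_l^*-\theta)|^2\le\Delta$ for $l\le k$. Hence $|B_l^{1/2}(\theta_l^*-\theta_m^*)|\le2\sqrt\Delta$ for $l<m\le k$, and (PC) gives $\beta(k)\le\exp\{2\Delta/(r\eta^2)\}$. Theorem 3.2 therefore applies at the oracle index of [15] with a bounded bias term.

### 3.2. Componentwise risk bounds: the exact price

In the rest of Section 3 the variances are known, that is, $\sigma_{0,i}=\sigma_i$. Write $\|f\|_\Sigma^2=\sum_if(X_i)^2/\sigma_i^2$.

When the weights are indicators of windows $U_1\subset\dots\subset U_K$, identify $f$ with the mean vector of $Y$ and define the *window classes*
$$\mathcal F_k=\{f:\ \text{for some }\theta,\ f(X_i)=\Psi_i^\top\theta\text{ for all }i\in U_k\}.$$
By (A1), the vector $\theta=\theta(f)$ is unique. A profile is called *quadratic* if $\rho_k(a)^2=a^\top R_ka$ for some matrices $R_k$.

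**Theorem 3.3.** *Consider the window classes.*

*(i) For every separately attainable profile and every $\eta\in(0,1]$ there is an estimator with*
$$\mathcal R_k(\hat\theta,a)\le(\nu+\eta)\,\rho_k(a)+C\rho_K(a)\qquad\text{for all }k\text{ and }a.$$

*(ii) Let $p\ge1$, $K\ge2$, $0<c<\nu$ and $A<\infty$. There are a design, variances, windows and a separately attainable quadratic profile for which no estimator satisfies*
$$\mathcal R_1(\hat\theta,\cdot)\le c\rho_1+A\rho_K\qquad\text{and}\qquad\mathcal R_k(\hat\theta,\cdot)\le A\rho_k\quad(k\ge2).$$

The proof is given in Section 4.3. The term $C\rho_K$ has the order of the risk required in the globally parametric case. For mean squared error matrices the exact leading factor is $\nu^2$. In particular, with two windows there is no loss in the leading term in any dimension.

### 3.3. Symmetric convex classes

Now let $\mathcal F_1\supset\dots\supset\mathcal F_K$ be arbitrary nonempty symmetric convex sets of functions, and let $\theta(f)$ be linear. Nested Hölder balls, with $\theta(f)$ the vector of derivatives at $x$, are an example. Consider the condition
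$$\sup\big\{a^\top\theta(f):\ f\in\mathcal F_k,\ \|f\|_\Sigma\le\sqrt{\log t}\big\}\le\rho_k(a)+t\rho_K(a)\quad\text{for all }a,\ k,\ t\ge2. \tag{M}$$

**Theorem 3.4.** *If $\rho$ is separately attainable, then $C\rho$ satisfies (M). If $\rho$ satisfies (M), then $C\rho$ is jointly attainable. The constants depend only on $p$ and $r$.*

The proof is given in Section 4.4. For $K=2$, one could pass from separate to joint attainability by working in a basis that nearly diagonalizes both norms. For three norms there need be no such basis, and the conclusion can then fail.

**Proposition 3.5.** *Let $p=2$ and $K=3$. For every $A$ there are nested compact convex classes, not symmetric, and a separately attainable profile $\rho$ such that $A\rho$ is not jointly attainable.*

The proof is given in Section 4.5.

### 3.4. Attainable risk matrices

For positive definite $R$ and $R'$, the logarithmic operator mean (see [12]) is
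$$\mathrm L(R,R')=\Big(\int_0^1\big(uR+(1-u)R'\big)^{-1}du\Big)^{-1}.$$

**Corollary 3.6.** *Consider the window classes and a quadratic profile $R_1\succeq\dots\succeq R_K\succ0$. If it is separately attainable, then $B_k^{-1}\preceq C\,\mathrm L(R_k,R_K)$ for all $k$. If $B_k^{-1}\preceq C^{-1}\mathrm L(R_k,R_K)$ for all $k$, then it is jointly attainable.*

*Proof.* For window classes the left side of (M) equals $\sqrt{\log t}\,s_k(a)$. Up to a factor 2, condition (M) therefore says that
$$B_k^{-1}\preceq(R_k+t^2R_K)/\log t\qquad\text{for all }t\ge2. \tag{3.1}$$
Fix $k$ and choose coordinates in which $R_K=I$ and $R_k=\operatorname{diag}(\lambda_i)$, where $\lambda_i\ge1$. Then $\mathrm L(R_k,R_K)=\operatorname{diag}(\phi(\lambda_i))$, with $\phi(\lambda)=(\lambda-1)/\log\lambda$ and $\phi(1)=1$.

On $[1,\infty)$, both $\phi(\lambda)$ and $\inf_{t\ge2}(\lambda+t^2)/\log t$ are within absolute factors of $\lambda/\log(4\lambda)$. For the infimum, compare $t$ with $2\sqrt\lambda$. Hence $B_k^{-1}\preceq\mathrm L(R_k,R_K)$ implies (3.1) up to a constant.

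Conversely, (3.1) bounds the $i$th diagonal entry of $B_k^{-1}$ by $C\phi(\lambda_i)$, and every $V\succeq0$ satisfies $V\preceq p\operatorname{diag}(V)$. Theorem 3.4 completes the proof. $\square$

The next two remarks use $K=p=2$, $B_1=I$ and $B_2=\operatorname{diag}(2,\Lambda)$ with $\Lambda\to\infty$. In both we require the parametric accuracy $\mathcal R_2(\hat\theta,\cdot)\le As_2$, with $A$ a large fixed constant.

**Remark 3.2.** *There is no best profile.* For $|c|\le1$, put $\rho_2=s_2$ and
$$\rho_1(a)=|a|+\sqrt{\log\Lambda}\,|a_2-ca_1|.$$
This profile satisfies (M) up to an absolute constant. For $t\le\Lambda$ use $|a|\le2|a_1|+|a_2-ca_1|$, and for $t>\Lambda$ use $|a|\le\sqrt\Lambda\,s_2(a)$. So any one of the functionals $\theta^{(1)}+c\theta^{(2)}$ can be exempted from the logarithmic price. Two of them cannot be exempted together, because by (M) their difference, a multiple of $\theta^{(2)}$, has risk at least of order $\sqrt{\log\Lambda}$ on $\mathcal F_1$.

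**Remark 3.3.** *Selection loses an unbounded factor.* Let $\hat\theta\in\{\tilde\theta_1,\tilde\theta_2\}$ be any selection rule. Take $f\in\mathcal F_1$ vanishing outside $U_1$, with $\theta(f)=(s,s)$ and $s^2=(r/4)\log\Lambda$. Then $\|f\|_\Sigma^2=2s^2$ and $\mathbb P_0(|\hat\theta^{(2)}|>1)\le A^r\Lambda^{-r/2}$. Inequality (4.6) below gives $\mathbb P_f(|\hat\theta^{(2)}|>1)\to0$.

The second coordinate of $\tilde\theta_1$ has law $\mathcal N(s,1)$, so the rule selects $\tilde\theta_2$ with probability tending to one. The first coordinate of $\tilde\theta_2$ has mean $s/2$. Thus $\mathcal R_1(\hat\theta,e_1)$ is at least of order $\sqrt{\log\Lambda}$, whereas Remark 3.2 with $c=0$ gives an estimator for which it is bounded.

## 4. Appendix

### 4.1. Chains of norms

Let $\|v\|_{k,t}$ be the norm with unit ball $Z_k+tD$, and $\|v\|_D$ the norm with unit ball $D$. The first of these increases in $k$ and decreases in $t$. The two lemmas below show that only a few indices $k$ matter at each level $t$.

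**Lemma 4.1.** *Let $0<t<t'$. There is a map $k\mapsto\pi(k)\le k$, taking at most $1+C\log(t'/t)$ values, such that for all $v$ and $k$*
$$\|v\|_{k,t}\le(1+\eta)\max\{\|v\|_{\pi(k),t},\ \|v\|_D/t'\}, \tag{4.1}$$
$$\|v\|_{k,t}\le(1+\eta)\|v\|_{\pi(k),t}+3\|v\|_{k,t'}. \tag{4.2}$$

*Proof.* The bodies $Q_k=(Z_k+tD)\cap t'D$ decrease and lie between $tD$ and $t'D$. Mark the index 1. After marking $l$, mark the first $k>l$ with $Q_l\not\subset(1+\eta)Q_k$. Let $\pi(k)$ be the last marked index not exceeding $k$. Then $Q_{\pi(k)}\subset(1+\eta)Q_k$, which gives (4.1).

Let $l<k$ be consecutive marked indices. Then $Q_l$ contains a point $v$ of $Q_k$-norm $1+\eta$. The set $(1-\eta/3)v+(\eta/3)Q_k$ lies in $Q_l$. It misses the interior of $Q_k$, since $(1-\eta/3)(1+\eta)-\eta/3\ge1$. Hence
$$\operatorname{vol}Q_l\ge\big(1+(\eta/3)^p\big)\operatorname{vol}Q_k,$$
which bounds the number of marked indices.

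For (4.2), put $N=\|v\|_{k,t'}$ and write $v=u+w$ with $u\in NZ_k$ and $\|w\|_D\le Nt'$. Since $Z_k\subset Z_{\pi(k)}$, we have $\|w\|_{\pi(k),t}\le\|v\|_{\pi(k),t}+N$. Applying (4.1) to $w$ gives
$$\|v\|_{k,t}\le N+(1+\eta)\big(\|v\|_{\pi(k),t}+N\big).\qquad\square$$

**Lemma 4.2.** *There are maps $k\mapsto\pi_j(k)\le k$, $j\ge1$, each taking at most $C$ values, such that for all $v$, all $k$ and all integers $J\ge1$*
$$\|v\|_{k,2^J}\le C\sup_{j\ge J}\|v\|_{\pi_j(k),2^j}.$$
*Here $C$ depends only on $p$.*

*Proof.* Let $\pi_j$ be the map of Lemma 4.1 for $\eta=1$, $t=2^j$ and $t'=8pt$. Fix $k$ and $J$, and normalize $v$ so that the supremum equals 1.

By John's theorem, every symmetric convex body $Q\subset\mathbb R^p$ satisfies $E\subset Q\subset\sqrt p\,E$ for some centered ellipsoid $E$. Choose coordinates in which the ellipsoid of $D$ is the unit ball and that of $Z_k$ has semi-axes $\lambda_1\ge\dots\ge\lambda_p$ along the coordinate axes. Then, for all $w$ and $t$,
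$$\frac1{2\sqrt p}\max_i\frac{|w_i|}{\lambda_i\vee t}\le\|w\|_{k,t}\le p\max_i\frac{|w_i|}{\lambda_i\vee t},\qquad\|w\|_D\le\sqrt p\max_i|w_i|. \tag{4.3}$$
It suffices to prove $|v_i|\le C(\lambda_i\vee2^J)$, which we do by induction on $i$.

Let $t=2^j$ be the smallest power of two that is at least $\lambda_i\vee2^J$. Write $v=u+w$, where $u$ keeps the first $i-1$ coordinates of $v$. By the induction hypothesis and (4.3),
$$\|u\|_{\pi_j(k),t}\le\|u\|_{k,2^J}\le C.$$
Hence $\|w\|_{\pi_j(k),t}\le C$.

The vector $w$ is supported on axes whose semi-axis is at most $t$. So (4.3) gives $\|w\|_D/t'\le\|w\|_{k,t}/4$. Now (4.1) yields $\|w\|_{k,t}\le2\|w\|_{\pi_j(k),t}\le C$, and (4.3) gives $|v_i|\le Ct$. $\square$

### 4.2. Proof of the propagation property

*Reduction to independent increments.* Put $\kappa_i=\sigma_{0,i}/\sigma_i$. On a larger probability space take independent standard Brownian motions $W_i$ with
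$$W_i(1)=\kappa_i\varepsilon_i+(1-\kappa_i^2)^{1/2}\varepsilon_i',$$
where the standard normal variables $\varepsilon_i'$ and the Brownian bridges are independent of $\varepsilon$. Let
$$\xi_k'=B_k^{-1}\sum_i\Psi_iW_i(w_{k,i})/\sigma_i.$$
Then $\mathbb E[\xi_k'\mid\varepsilon]=\xi_k$. The variable $\zeta^0$ is a maximum of distances to convex sets, so it is a convex function of $(\xi_1,\dots,\xi_K)$. By Jensen's inequality we may replace $\xi$ by $\xi'$. We thus assume that $\xi$ is centered Gaussian with
$$\operatorname{Cov}(\xi_l,\xi_m)=B_m^{-1}\qquad(l\le m). \tag{4.4}$$
In particular, $\xi_K,\ \xi_{K-1}-\xi_K,\ \dots,\ \xi_1-\xi_2$ are independent.

*A maximal inequality.* Let $S_0=0,S_1,\dots,S_N$ be partial sums of independent symmetric vectors. Lévy's inequality states that $\mathbb P(\max_j|S_j|>s)\le2\mathbb P(|S_N|>s)$. Stop at the first $j$ for which $|S_j-S_i|>s$ for some $i<j$. By symmetry, $|S_N-S_i|>s$ then has conditional probability at least $1/2$. Lévy's inequality for the reversed sums therefore gives
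$$\mathbb P\big(\max_{i<j}|S_j-S_i|>s\big)\le4\,\mathbb P(|S_N|>s).$$
Consequently $M_l=\max_{l\le k\le m\le K}|B_l^{1/2}(\xi_k-\xi_m)|$ satisfies
$$\mathbb P(M_l>s)\le4\,\mathbb P(\chi_p^2>s^2). \tag{4.5}$$

*Conclusion.* Condition (PC) says that $\|v\|_{l,t}\le|B_l^{1/2}v|/\sqrt{2r\log t}$ for $t>1$. Fix $t\ge5$, and put $J=\lceil\log^2t\rceil$ and $t'=2^J>t$. By (4.2) and Lemma 4.2, for all $k<m$,
$$\|\xi_k-\xi_m\|_{k,t}\le(1+\eta)\frac{M_{\pi(k)}}{\sqrt{2r\log t}}+C\sup_{j\ge J}\frac{M_{\pi_j(k)}}{\sqrt j}.$$

The map $\pi$ takes at most $C\log^2t$ values. By (4.5), the first term exceeds $(1+\eta)^2$ for some $k$ with probability at most
$$C\log^2t\;\mathbb P\big(\chi_p^2>2r(1+\eta)^2\log t\big)\le Ct^{-r(1+\eta)}.$$
Each $\pi_j$ takes at most $C$ values. So the second term exceeds $\eta$ for some $k$ with probability at most
$$C\sum_{j\ge J}e^{-j/C}\le Ct^{-r(1+\eta)}.$$

Outside these two events, $\|\xi_k-\xi_m\|_{k,t}\le1+4\eta$ for all $k<m$, and hence $\zeta^0\le5t$. Thus $\mathbb P(\zeta^0>5t)\le Ct^{-r(1+\eta)}$ for all $t\ge5$. Integration proves Proposition 3.1. $\square$

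### 4.3. Proof of Theorem 3.3

Let $\|f-g\|_\Sigma\le s$ and $u\ge0$, and let $\bar\Phi$ be the standard normal tail. Truncating the likelihood ratio gives, for every event $E$,
$$\mathbb P_f(E)\le\bar\Phi(u)+e^{s^2/2+us}\,\mathbb P_g(E). \tag{4.6}$$
This yields the following version of the two-point bound of [13, 3]. It holds for any nested classes containing 0.

**Lemma 4.3.** *Let $\rho$ be separately attainable, $0\in\mathcal F_K$, $f\in\mathcal F_k$ and $(1+\eta)\|f\|_\Sigma\le\sqrt{2r\log t}$. Then*
$$|a^\top\theta(f)|\le(1+\eta)\rho_k(a)+Ct\rho_K(a).$$

*Proof.* Define $\gamma$ and $u$ by $(1-2\gamma)^{-1/r}=1+\eta$ and $\bar\Phi(u)=\gamma$. For $s=\|f\|_\Sigma$ we have $e^{s^2/2+us}\le C_0t^r$, with $C_0=C_0(r,\eta)$. Put $\lambda=(C_0/\gamma)^{1/r}t\rho_K(a)$. Markov's inequality under $\mathbb P_0$ and (4.6) give $\mathbb P_f(|T_a|>\lambda)\le2\gamma$. Therefore $\rho_k(a)\ge(1-2\gamma)^{1/r}(|a^\top\theta(f)|-\lambda)$. $\square$

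*Proof of (i).* Let $f$ equal $\Psi_i^\top v$ on $U_k$ and vanish elsewhere. Then $f\in\mathcal F_k$, $\theta(f)=v$ and $\|f\|_\Sigma=|B_k^{1/2}v|$. Maximizing over $v$ in Lemma 4.3 gives (PC) with $z_k=(1+\eta)^2\rho_k$ and $d=C\rho_K$.

For any $f\in\mathcal F_k$ we have $\theta_1^*=\dots=\theta_k^*=\theta(f)$, so $\beta(k)=0$. Theorem 3.2 gives the claim with leading factor $\nu(1+6\eta)(1+\eta)^2$. It remains to decrease $\eta$. $\square$

*Proof of (ii).* Fix $\eta$ so small that $c(1+6\eta)^3<\nu(1-\eta)$. We let a parameter $L$ tend to infinity.

*The model.* For $j\le\nu$ put
$$L_j=L^j,\qquad\tau_j=L_j\exp\{-L_j^2/(2r)\},$$
and put $\tau_j=1$ for $\nu<j\le p$. For each $j\le p$ there is an observation $Y_j$ with design vector $e_j$ and variance 1. For each $j\le\nu$ there is a further observation $Y_j'$ with design vector $e_j$ and variance $\tau_j^2$. The window $U_k$ contains all the $Y_j$, and those $Y_j'$ with $j<k$.

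*Separate attainability.* Let
$$d_0(a)=\sum_{j\le p}\tau_j|a_j|,\qquad m_k(a)=\max_{k\le j\le\nu}L_j|a_j|,$$
with $m_k=0$ for $k>\nu$. Then $s_k(a)\le\sum_{k\le j\le\nu}|a_j|+d_0(a)$.

Put $s=\sqrt{2r\log t}$, so that $s\le\sqrt r\,t$. The function $y\mapsto ye^{-y^2/(2r)}$ decreases for $y\ge\sqrt r$. Hence, for large $L$, the inequality $L_j\le s$ implies $s\le t\tau_j$. The remaining indices satisfy
$$\sum_{j:\,L_j>s}s/L_j\le L/(L-1)\le1+\eta.$$
Therefore
$$s\,s_k(a)\le(1+\eta)m_k(a)+(1+\sqrt r)\,t\,d_0(a).$$
So (PC) holds with $z_k=(1+\eta)m_k+d_0$ and $d=(1+\sqrt r)d_0$.

Fix $a\ne0$. The scalar sequence $a^\top\tilde\theta_k$ has the covariance structure (4.4) with variances $s_k(a)^2$. This is all that the proofs of Proposition 3.1 and Theorem 3.2 use. They therefore apply to this sequence in dimension one, where the factor $\nu$ equals 1. We obtain an estimator $T_a$ whose risk on $\mathcal F_k$ is at most $(1+\eta)(1+6\eta)m_k(a)+Cd_0(a)$.

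Put $b_j=L_ja_j$ and apply $(y+y')^2\le(1+\eta)y^2+(1+1/\eta)y'^2$ twice. The last risk bound is then dominated by the quadratic profile
$$\rho_k(a)^2=(1+6\eta)^6\,b_\nu^2\,\mathbb 1\{k\le\nu\}+C_0^2\sum_{k\le j<\nu}(b_j-b_\nu)^2+C_0^2\sum_{j\le p}\tau_j^2a_j^2,$$
where $C_0$ does not depend on $L$. This profile is thus separately attainable.

*The lower bound.* Suppose that $\hat\theta$ satisfies the inequalities in (ii). Define $f\in\mathcal F_1$ by $\mathbb E_fY_j=(1-\eta)L_j$ for $j\le\nu$, all other means being zero. For $j\le\nu$, obtain $g_j$ from $f$ by setting the means of $Y_1,\dots,Y_j$ to zero.

Then $g_j\in\mathcal F_{j+1}$ and $\theta^{(j)}(g_j)=0$. Since $\rho_{j+1}(e_j)=C_0\tau_j$, Markov's inequality gives
$$\mathbb P_{g_j}(|\hat\theta^{(j)}|>1)\le(AC_0L_j)^re^{-L_j^2/2}.$$
For large $L$ we have $\|f-g_j\|_\Sigma\le(1-\eta/2)L_j$. By (4.6) with $u=\eta L_j/4$,
$$\mathbb P_f(|\hat\theta^{(j)}|>1)\le\bar\Phi(\eta L_j/4)+(AC_0L_j)^r\exp\big\{\big((1-\eta/4)^2-1\big)L_j^2/2\big\}\to0.$$

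Take $a=(1/L_1,\dots,1/L_\nu,0,\dots,0)^\top$. Then $a^\top\theta(f)=\nu(1-\eta)$, while $|a^\top\hat\theta|\le\nu/L$ with $\mathbb P_f$-probability tending to one. Hence $\mathcal R_1(\hat\theta,a)\ge\nu(1-\eta)-o(1)$, uniformly over the estimators considered.

On the other hand, $\rho_1(a)\to(1+6\eta)^3$ and $\rho_K(a)\to0$. For large $L$ this contradicts the choice of $\eta$. $\square$

### 4.4. Proof of Theorem 3.4

The first assertion is Lemma 4.3 with $\eta=1/4$. For the second, let $Z_k$ have support function $\rho_k$, let $D=Z_K$, and take the maps $\pi_j$ of Lemma 4.2. We construct linear statistics by the duality argument of [5]. We then fit each class to them, in the spirit of [10], and combine the fits by Lemma 2.2.

*Linear statistics.* Fix $j\ge1$ and a value $l$ of $\pi_j$. Take a $1/2$-net $\mathcal A_{l,j}$ of the unit ball of the norm $\rho_l+2^j\rho_K$, with at most $5^p$ points. Then
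$$\|v\|_{l,2^j}\le2\max_{a\in\mathcal A_{l,j}}|a^\top v|.$$

Let $N$ be the Minkowski functional of $\mathcal F_l$ on its linear span. For $a\in\mathcal A_{l,j}$, condition (M) and homogeneity give
$$|a^\top\theta(f)|\le N(f)+\|f\|_\Sigma/\sqrt{j\log2}.$$
By the Hahn–Banach theorem, a linear form dominated by a sum of two seminorms is a sum of two linear forms, each dominated by one of them. Hence there is a linear form $g$ on $\mathbb R^n$ such that
$$|a^\top\theta(f)-g(f)|\le1\quad(f\in\mathcal F_l),\qquad|g(e)|\le\|e\|_\Sigma/\sqrt{j\log2}\quad(e\in\mathbb R^n). \tag{4.7}$$
Here $g(f)$ means $g$ applied to the vector $(f(X_i))_i$. Let $\mathcal G_j$ be the set of these forms as $l$ and $a$ vary. It has at most $C$ elements.

For $e\in\mathbb R^n$, let $J(e)$ be the least integer $J\ge1$ such that $|g(e)|<2\sqrt r$ for all $g\in\mathcal G_j$ and all $j\ge J$. By (4.7), $J(e)$ is finite and $\mathbb P_f(J(Y-f)>j)\le C4^{-rj}$. Therefore
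$$\|2^{J(Y-f)}\|_{L^r}\le C. \tag{4.8}$$

*Comparison of two fits.* Let $f,f'\in\mathcal F_k$ and $J=\max\{J(Y-f),J(Y-f')\}$. Take $j\ge J$ and $l=\pi_j(k)$. Since $l\le k$, both functions lie in $\mathcal F_l$. So (4.7) gives $|a^\top\theta(f-f')|\le2+4\sqrt r$ for all $a\in\mathcal A_{l,j}$. By Lemma 4.2,
$$\theta(f)-\theta(f')\in C_1(Z_k+2^JD), \tag{4.9}$$
where $C_1$ depends only on $p$ and $r$.

*The estimator.* Let $\hat f_k$ minimize $J(Y-f)$ over $f\in\mathcal F_k$. Denote the minimum by $J_k$, and put $y_k=\theta(\hat f_k)$. By (4.7) the sets $\{e:J(e)\le J\}$ are open. So the first minimizer in a fixed countable $\|\cdot\|_\Sigma$-dense subset of $\mathcal F_k$ is a measurable choice.

The classes are nested, so $J_1\le\dots\le J_K$. For $l<m$, relation (4.9) gives $y_l-y_m\in C_1Z_l+C_12^{J_m}D$. By Lemma 2.2, the set
$$\bigcap_k\big(y_k+\nu C_1(Z_k+2^{J_k}D)\big)$$
is nonempty. Let $\hat\theta$ be its point of smallest Euclidean norm.

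If the true $f$ lies in $\mathcal F_k$, then $J_k\le J(Y-f)$. Applying (4.9) to $f$ and $\hat f_k$ gives
$$\hat\theta-\theta(f)\in(\nu+1)C_1\big(Z_k+2^{J(Y-f)}D\big).$$
By (4.8), $\mathcal R_k(\hat\theta,a)\le C\big(\rho_k(a)+\rho_K(a)\big)\le2C\rho_k(a)$. $\square$

### 4.5. Proof of Proposition 3.5

Let $Y\sim\mathcal N(f,I_2)$ and $\theta(f)=(f_1,0)^\top$. For $L\ge2$ and large $M$, put
$$\mathcal F_3=\{(0,M)\},\qquad\mathcal F_2=\{0\}\times[0,M],\qquad\mathcal F_1=\operatorname{conv}\big(\mathcal F_2\cup\{(L,0)\}\big).$$

Consider the estimator $T=Y_1\mathbb 1\{Y_2<M-M/(2L)\}$ of $f_1$. On $\mathcal F_1$, either $f_1\le1$ or $f_2\le M-M/L$. So for large $M$ its risk on $\mathcal F_1$ is at most $C_2=c_r+1$. On $\mathcal F_3$ its risk is $\tau=c_r\bar\Phi(M/(2L))^{1/r}$, which tends to zero as $M\to\infty$.

For $\kappa>0$ define
$$\rho_3(a)=2\tau|a_1-a_2/L|+\kappa|a|,\qquad\rho_2(a)=\rho_3(a)+2C_2|a_1+a_2/L|,\qquad\rho_1(a)=\rho_2(a)+2|a_2|.$$
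If $|a_2|\ge L|a_1|/2$, then $T_a=0$ attains these risks. Otherwise $|a_1\pm a_2/L|\ge|a_1|/2$, and $T_a=a_1T$ attains them. So $\rho$ is separately attainable.

Suppose that $\hat\theta$ attains $A\rho$. We have
$$\rho_2(1,-L)\le4\tau+2\kappa L,\qquad\rho_3(1,L)\le2\kappa L.$$
Let $f=(L,0)$. Apply (4.6) to $\hat\theta^{(1)}-L\hat\theta^{(2)}$ with $g=(0,0)\in\mathcal F_2$, and to $\hat\theta^{(1)}+L\hat\theta^{(2)}$ with $g=(0,M)\in\mathcal F_3$. The first distance $\|f-g\|_\Sigma$ does not depend on $M$, and the second does not depend on $\kappa$.

Given $L$, we can therefore choose $M$ large and then $\kappa$ small so that both inequalities $|\hat\theta^{(1)}\pm L\hat\theta^{(2)}|\le1$ hold together with $\mathbb P_f$-probability at least $1/2$, and so that $\rho_1(e_1)\le2C_2+1$. On that event $|\hat\theta^{(1)}|\le1$. Hence
$$(L-1)/2\le\mathcal R_1(\hat\theta,e_1)\le A(2C_2+1),$$
which is false for large $L$. $\square$
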